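# Designing Sybil-Proof Fee Mechanisms with Constant-Factor Optimal User Surplus under Poisson Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

Damle, Padala and Gujar proposed lowering blockchain fees by returning them to users as rebates. On a public blockchain, however, anyone can bid from many addresses. We ask how much surplus users can keep in that case, when a block has $k$ equal slots and each user wants one slot.

For $k\ge4$ and every Poisson demand with finite mean value, we answer this up to an absolute constant factor. First, we give an explicit benchmark that bounds, up to a constant, the surplus in every symmetric, ex post individually rational, deficit-free equilibrium of every anonymous protocol. The protocol may know the demand and pay arbitrary rebates. Second, we construct one prior-free mechanism that attains a constant fraction of the benchmark on every value profile. It learns a lottery price from the bids, yet a single truthful bid is exactly a dominant strategy for risk-neutral users. It pays no rebates and burns all fees, so a myopic miner acting alone gains nothing by manipulating it. The constant is large and not optimized.

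We also show that with at most $n$ users and $n\ge k\ge2$, the best worst-case share of optimal welfare that a Sybil-proof, deficit-free mechanism can leave to users is $\Theta(k/n)$. As $n/k\to\infty$, the two bounds differ by a factor of $2+o(1)$.

## 1 Introduction

A transaction fee mechanism (TFM) decides which pending transactions a block confirms and what they pay [19]. Under congestion, fees can absorb all of the value created. If more than $k$ users value $k$ slots equally, the VCG auction leaves them nothing.

**Transaction Fee Redistribution.** Damle, Padala and Gujar [5] argue that a public blockchain should keep this value with its users, and they adapt redistribution mechanisms for the purpose. They show that a miner with fake bids can cancel any linear, deficit-free rebate. Their mechanisms R-TFRM and R²-TFRM guarantee positive rebates by relaxing the requirements. In particular, truthfulness holds only for users already in the block, since an outsider can bid just to collect a rebate.

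**Our Goal.** We study their question with unrestricted incentive constraints. Users can create addresses as easily as the miner can, so we require *Sybil-proofness*: no collection of bids is better than one truthful bid. Fees alone are minimized by confirming nothing, so we measure *user surplus*, the value of confirmed transactions minus net fees.

**Challenges.** There are two.

*Duplicates.* Besides rebates, the way to lower fees is to charge less than the clearing price and ration by lottery. A user may then enter several copies of her transaction. What restrains her is the risk of winning twice and paying twice.

*Steering.* The right lottery price depends on demand, so it must be learned from the bids. Fake bids can then steer it. In a random-sampling auction, for example, a fake bid that lands in the sample moves the price at no cost.

**Our Contributions.** Throughout, transactions have equal size and users are risk-neutral with unit demand.

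1. **A limit for permissionless protocols.** We define a capped lottery benchmark $B$. For $k\ge4$ and Poisson demand, every symmetric, ex post individually rational, deficit-free equilibrium of an anonymous protocol has expected surplus $O(\mathbb E[B])$ (Theorem 1). This covers equilibria in which users send many messages.

2. **The worst-case share.** For $k\ge2$, a simple Sybil-proof auction, S-TFM, leaves $n$ users a $(1-o(1))\frac{k-1}{2n}$ share of optimal welfare as $n/k\to\infty$. No Sybil-proof, deficit-free mechanism guarantees more than $(1+o(1))\frac{k-1}{n}$ on all profiles with at most $n$ users (Corollary 1).

3. **Sybil-proof learning.** For $k\ge4$, we give a framework that turns any discount rule satisfying three explicit conditions into a Sybil-proof mechanism (Theorem 4). The expected cost of winning twice offsets what a user gains by steering.

4. **Constant-factor optimality.** Within this framework, the prior-free mechanism C-TFM has surplus $\Omega(B)$ on every profile (Theorem 5). It is therefore within a constant factor of all the equilibria in item 1, for all Poisson demands at once (Theorem 6).

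Thus, with free identities, rebates and knowledge of the demand together are worth at most a constant factor. The worst-case shares compare as follows.

| Setting | Share of optimal welfare kept by users |
|---|---|
| Verified identities, with rebates [1, 2] | at least $1-(k+1)/n$ |
| Verified identities, no rebates [11] | $\Theta(1/(1+\log(n/k)))$ |
| Free identities, with or without rebates, $k\ge2$ (this paper) | $\Theta(k/n)$ |

## 2 Related Work

**Transaction Fee Mechanism (TFM).** Roughgarden [19] and Chung and Shi [4] formalize incentive compatibility for users and miners. Their fake transactions have no value to the sender. Ours may also be copies of a real transaction. Burning fees to neutralize the miner is standard [19].

**Redistribution Mechanism (RM).** Bailey [1], Cavallo [2], Guo and Conitzer [9] and Moulin [15] return most of the VCG revenue when a fixed set of agents is large relative to the supply. Damle et al. [5] bring these mechanisms to blockchains.

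Hartline and Roughgarden [11] maximize surplus without rebates, and give a constant-factor prior-free mechanism based on random sampling. Our main theorem is the counterpart of theirs for free identities. Our benchmark is their best single-price lottery with an added cap, and Step 3 in the proof of Theorem 1 is essentially their argument.

**Sybil-Proof Mechanisms.** Yokoo et al. [21] show that VCG resists false names when welfare is submodular in the set of bidders. Tsuruta et al. [20] study false-name-proof redistribution of a single item. Mazorra and Della Penna [14] show that Sybil-proof sharing of a reward distributes an exponentially small fraction of it. Li et al. [13] study Sybil-proof contests for a single block-production right.

Closest to us, Pan et al. [18] prove that the second-price auction is the only non-wasteful, symmetric, truthful, Sybil-proof mechanism for one item. They give Bayesian Sybil-proof lotteries for that case. They also show that uniqueness fails for several units with unit demand. We know of no earlier bounds on the optimal surplus in this last setting. The attack behind our upper bound, imitating a lower bidder from a second address, appears in their proof.

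**Techniques.** S-TFM combines the argument of [21] with optimization over the output of a rounding scheme, as in Dughmi et al. [6]. Treating Sybil-proofness as subadditivity of lottery prices follows buy-many pricing [3]. C-TFM uses consensus estimates [8], cross-checking [10], and the distance to instability from differential privacy [7]. The new step is to charge the influence of fake bids to their chance of duplicate confirmation.

## 3 Preliminaries

**TFM Model.** A block confirms at most $k$ transactions. A *profile* $\mathbf b$ is a finite multiset of positive bids. We write $b_1\ge b_2\ge\cdots$, with $b_j=0$ beyond the last bid. Adding and removing bids is written $\mathbf b+A$ and $\mathbf b-A$, and $\mathbf b_{-i}$ omits bid $i$. A *mechanism* maps each profile, anonymously, to a random set of confirmed bids and a payment for each bid. Negative payments are rebates.

**Utility Model.** A user with value $v$ may submit any finite multiset of bids. Each bid can carry a copy of her transaction, and copies cannot be recognized as such. Her utility is
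$$v\cdot\Pr[\text{at least one of her bids is confirmed}]-\mathbb E[\text{her total payment}].$$
The *surplus* $U$ is the sum of the users' utilities. For a value profile $\mathbf v$ and a price $p$, let
$$\mathrm{OPT}=v_1+\dots+v_k,\qquad N(p)=\#\{i:v_i>p\},\qquad S(p)=\sum_i(v_i-p)^+ .$$
We write $N_{\mathbf b}$ for the count in another profile, and $\ln^+x=\max\{\ln x,0\}$. All constants in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

### 3.1 TFMs: Desirable Properties

**Definition 1 (Sybil-Proofness).** A mechanism is *Sybil-proof* if, for every profile of other bids and every $v>0$, the single bid $v$ maximizes the utility of a user with value $v$. A user with value $0$ must do best by abstaining.

This implies user incentive compatibility. Since a user may submit no bids, it also implies individual rationality. A mechanism is *deficit-free* if its expected total payment is nonnegative on every profile.

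**Miner Incentive Compatibility (MIC).** In our mechanisms only confirmed bids pay, each fee lies between zero and the bid, and all fees are burned. An honest miner evaluates the rule on the mempool and records the confirmed transactions with their fees. A myopic miner has no fee income, so censoring, injecting bids or misreporting fees cannot help it. Hence our mechanisms are MIC.

Unlike in [5], fees depend on the whole mempool. They can be checked on-chain if all bids are posted as price-setting data.

### 3.2 Permissionless Protocols

The upper bounds hold for a wider class than Sybil-proof mechanisms.

A *Poisson demand* consists of $n>0$ and a nonincreasing integrable function $V:(0,n]\to(0,\infty)$. The users' private types form a unit-rate Poisson process $\Pi$ on $(0,n]$, and type $r$ has value $V(r)$. Equivalently, a Poisson number of users have i.i.d. values with finite mean. Each user regards the others as distributed like $\Pi$ [17].

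A *protocol* has an arbitrary message space. It maps a finite multiset of messages, anonymously, to a random set of at most $k$ confirmed messages and a payment for each message. Any anonymous miner strategy can be treated as part of the protocol. Each user may send any finite multiset of messages, with utility as above. Protocols and strategies are measurable.

**Definition 2 (Admissible Equilibrium).** A symmetric, possibly mixed, Bayes–Nash equilibrium is *admissible* if two conditions hold for every realized set of types:

- each user's expected utility is nonnegative;
- the users' expected total payment is nonnegative.

Truthful bidding in a Sybil-proof, deficit-free mechanism is an admissible equilibrium.

## 4 Permissionless Protocols: Limits on User Surplus

Suppose we post a price $p$ and ration the $k$ slots uniformly among users above it. The surplus is $kS(p)/\max\{k,N(p)\}$. When this lottery is crowded, a second entry is profitable unless the discount is at most about a $k/N(p)$ fraction of the value. This suggests a cap.

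**Definition 3 (Capped Lottery Benchmark).**
$$B(\mathbf v)=\sup_{p\ge0}\ \frac{k}{\max\{k,N(p)\}}\,\min\{S(p),\mathrm{OPT}\}.$$

**Example 1.** Let $n\ge2k$. If all $n$ values equal $1$, VCG has surplus $0$ and $B=k^2/n$. If $v_i=1-(i-1)/n$, VCG has surplus $\Theta(k^2/n)$ and $B=\Theta(k\sqrt{k/n})$.

**Theorem 1 (Surplus Limit).** Let $k\ge4$. For every Poisson demand, every admissible equilibrium of every protocol satisfies $\mathbb E[U]=O(\mathbb E[B])$.

*Proof Sketch.* Divide the low types into bands of doubling size. A user can add the messages of a type from the next band. She gains that type's utility, and loses only when both are confirmed. At most $k^2$ pairs are confirmed together, which bounds the surplus of these bands. The remaining surplus is that of a mixture of posted-price lotteries. Appendix A.1 gives the proof.

For equal values the same attack gives an explicit constant.

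**Theorem 2 (Equal Values).** Let $k\ge2$ and $V\equiv1$. Every admissible equilibrium satisfies $\mathbb E[U]\le(1+o(1))\,k(k-1)/n$ as $n\to\infty$, uniformly in $k$ and the protocol.

## 5 S-TFM: A Sybil-Proof Auction for Lottery Shares

Let $h_k(q)=1-(1-q)^k$. This is the probability of winning at least one of $k$ independent draws with a share $q$ in each.

> **Mechanism 1: Share TFM (S-TFM).**
> 1. *Share Rule.* Choose $q_i\ge0$ with $\sum_iq_i\le1$ to maximize $\sum_ib_ih_k(q_i)$. Call the maximum $W(\mathbf b)$.
> 2. *Confirmation Rule.* Each slot independently draws bid $i$ with probability $q_i$. Confirm every bid drawn at least once.
> 3. *Payment Rule.* If confirmed, bid $i$ pays $b_i-\big(W(\mathbf b)-W(\mathbf b_{-i})\big)/h_k(q_i)$.
> 4. *Miner Revenue Rule.* Burn all fees.

**Theorem 3.** For $k\ge2$, S-TFM is Sybil-proof. On every profile with at most $n$ users,
$$U\ge\frac{\mathrm{OPT}}{2t+2\sqrt t+1},\qquad t=\frac n{k-1}.$$

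Let $\alpha(n,k)$ be the supremum of the ratios $U/\mathrm{OPT}$ that a Sybil-proof, deficit-free mechanism can guarantee on all profiles with at most $n$ users.

**Corollary 1 (Worst-case Share).** For $n\ge k\ge2$ we have $\alpha(n,k)=\Theta(k/n)$. As $n/k\to\infty$,
$$(1-o(1))\frac{k-1}{2n}\le\alpha(n,k)\le(1+o(1))\frac{k-1}{n}.$$

The proofs are in Appendix A. Example 1 shows that $B$ can be far above this worst-case guarantee. We next attain $\Omega(B)$ on every profile.

## 6 Two-Lane TFM: A General Framework

From now on let $k\ge4$ and
$$s=\lceil k/2\rceil,\qquad d=\lfloor k/2\rfloor,\qquad \kappa=d/32,\qquad h(q)=1-(1-q)^d .$$
The top $s$ bids are confirmed outright, and $d$ slots are drawn by lottery. For a profile $\mathbf b$, define
$$D_{\mathbf b}(p)=\sum_i\ln^+(b_i/p).$$
We use three prices:

- the *threshold* $\theta(\mathbf b)=b_s$;
- the *floor* $c(\mathbf b)$, the unique solution of $D_{\mathbf b}(p)=\kappa$, with $c(\emptyset)=0$;
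- the *entry price* $f(\mathbf b)=\min\{\theta(\mathbf b),c(\mathbf b^-)\}$, where $\mathbf b^-$ is $\mathbf b$ without one highest bid.

All three weakly increase when bids are added.

**Definition 4 (Stable Discount Rule).** A *stable discount rule* assigns to each $\mathbf b$ with $\theta(\mathbf b)>0$ a nondecreasing function $y_{\mathbf b}:(0,\theta(\mathbf b)]\to[0,\frac1{2d}]$ such that:

- **(D1)** $y_{\mathbf b}(z)=0$ for $z\le c(\mathbf b)$.
- **(D2)** For every profile, $\sum_{i>s}y_{\mathbf b_{-i}}(b_i)\le\frac12$.
- **(D3)** For every finite multiset $A$, with $\sigma=D_A(c(\mathbf b+A))$,
$$y_{\mathbf b+A}(z)\le y_{\mathbf b}(ze^{\sigma/4})\quad\text{whenever } ze^{\sigma/4}<\theta(\mathbf b).$$

Condition (D3) lets added bids lower a price, but only according to how far they lie above the floor.

A bid $z\le\theta(\mathbf b)$ that faces other bids $\mathbf b$ is offered the lottery share
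$$q_{\mathbf b}(z)=\frac8d\ln^+\frac z{f(\mathbf b)}+y_{\mathbf b}(z).$$
Put $x_{\mathbf b}(z)=h(q_{\mathbf b}(z))$ for $z\le\theta(\mathbf b)$, and $x_{\mathbf b}(z)=1$ for $z>\theta(\mathbf b)$. Myerson's payment [16] for confirmation probability $x$ is
$$T_{\mathbf b}(x)=\int_0^xz_{\mathbf b}(t)\,dt,\qquad z_{\mathbf b}(t)=\inf\{z>0:x_{\mathbf b}(z)\ge t\}.$$

> **Mechanism 2: Two-Lane TFM.**
> 1. *Auction Lane.* Sort the bids, breaking ties uniformly at random. Confirm the top $s$.
> 2. *Lottery Lane.* Each of $d$ slots independently draws bid $i>s$ with probability $q_{\mathbf b_{-i}}(b_i)$, and otherwise stays empty. Confirm every bid drawn.
> 3. *Payment Rule.* Let $x_i$ be bid $i$'s confirmation probability given the sorted order. If confirmed, it pays $T_{\mathbf b_{-i}}(x_i)/x_i$.
> 4. *Miner Revenue Rule.* Burn all fees.

**Claim 1.** If $\theta(\mathbf b)>0$, then $\theta(\mathbf b)\le2f(\mathbf b)$ and $q_{\mathbf b}\le1/d$. On every profile, the lottery shares sum to at most $3/4$.

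**Theorem 4.** For $k\ge4$ and every stable discount rule, the Two-Lane TFM is Sybil-proof, and each fee lies between zero and the bid.

*Proof Sketch.* Suppose a user's extra bids have influence $\sigma$ in the sense of (D3). They lower the price of her main bid by at most a $\sigma/4$ fraction. The logarithmic term forces them to buy a total share of at least $8\sigma/d$. It also makes that share cheaper to buy through the main bid, and the difference covers her gain. Appendix B gives the proof.

## 7 C-TFM: Learning the Price by Consensus

A lottery price is good when a wide range of prices above it has nearly constant demand. We look for the widest such range, after rounding prices and demand at random.

**Flat Cells.** Let $K=5000k$. Draw $\xi,\zeta$ independently and uniformly from $[0,1)$. Set
$$j_\ell=K\cdot16^{\ell-\xi},\qquad \ell=0,1,2,\dots$$
A *cell* of *width* $2^{-t}$, for an integer $t\ge0$, is an interval $[p,p']$ with $\ln p\in\zeta+2^{-t}\mathbb Z$ and $\ln(p'/p)=2^{-t}$. It is *flat at level $\ell$* for $\mathbf b$ if
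$$p\ge c(\mathbf b)\qquad\text{and}\qquad j_\ell\le N_{\mathbf b}(p')\le N_{\mathbf b}(p)<j_{\ell+1}.$$
Let $\Phi(\mathbf b)=(I,\ell)$ be the highest of the widest flat cells, with its level. There are finitely many flat cells of each width, so $\Phi(\mathbf b)$ is defined whenever some cell is flat.

**Cross-Checking.** We say $\mathbf b$ *endorses* $(I,\ell)$ if $\theta(\mathbf b)>0$ and $\Phi(\mathbf b+a)=(I,\ell)$ for every bid $a\in(0,\theta(\mathbf b)]$. In that case define the *margin* and the *learned price* by
$$\mu(\mathbf b)=\min\{D_A(c(\mathbf b)):A\subseteq\mathbf b,\ \mathbf b-A\text{ does not endorse }(I,\ell)\},$$
$$\pi(\mathbf b)=\max\{\min I,\ \theta(\mathbf b)e^{-\mu(\mathbf b)/4}\}.$$
The minimum exists because $A=\mathbf b$ qualifies. If the selected cell could have been produced by cheap fake bids, the margin is small and little discount is offered.

> **Mechanism 3: Consensus TFM (C-TFM).** Draw $\xi,\zeta$ and run the Two-Lane TFM with
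> $$y_{\mathbf b}(z)=\frac{\mathbf 1[z>\max\{c(\mathbf b),b_K\}]}{4K}+\frac{\mathbf 1[z>\pi(\mathbf b)]}{4j_{\ell+1}}.$$
> Omit the second term if $\mathbf b$ endorses nothing.

**Claim 2.** For every $\xi,\zeta$, this is a stable discount rule.

**Theorem 5.** For $k\ge4$, C-TFM is Sybil-proof, and its surplus is $\Omega(B(\mathbf v))$ on every profile $\mathbf v$.

*Proof Sketch.* The first term of $y$ handles prices with demand at most $K$. Below those prices, demand grows exponentially at the scale of the widest nearly flat range. The number of bids that can be removed cheaply grows only linearly. So, with constant probability, the selected cell survives every cheap removal and is offered at its lower endpoint. Appendix C gives the proof.

**Theorem 6 (Main Theorem).** There is an absolute constant $C$ with the following property. For every $k\ge4$ and every Poisson demand, the expected surplus of C-TFM is at least $1/C$ times that of any admissible equilibrium of any protocol.

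*Proof.* Take expectations in Theorem 5 and apply Theorem 1. ∎

**Discussion on Efficiency.** Damle et al. also ask for allocative efficiency. Run C-TFM with probability $\varepsilon$, and otherwise run the $(k+1)$-st price auction with burned fees. That auction is Sybil-proof, because a confirmed copy pays at least the $k$-th highest bid of the other users. The mixture is therefore Sybil-proof and MIC. Its expected welfare is at least $(1-\varepsilon)\mathrm{OPT}$, and it satisfies Theorem 6 with $C/\varepsilon$ in place of $C$.

## 8 Conclusion

For Poisson demand and $k\ge4$, the capped lottery benchmark describes, up to a constant factor, the surplus that admissible equilibria can leave to users. One prior-free, Sybil-proof mechanism attains it without rebates.

**Future Work.** The constant in Theorem 6 is too large for practical use, and we have not analyzed the cost of computing the margin. S-TFM is much simpler, but we prove only a worst-case guarantee for it. The factor of two in Corollary 1 remains open. Our mechanisms give the miner no fee income and are not claimed to resist miner–user collusion. Transactions of different sizes are also not covered.

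## A Proofs for Results from Sections 4 and 5

We use two standard facts about a unit-rate Poisson process.

- *Mecke's formula* [12, Chapter 4]. For measurable $g\ge0$,
$$\mathbb E\sum_{r\ne r'\in\Pi}g(r,r',\Pi)=\iint\mathbb E\,g(r,r',\Pi+r+r')\,dr\,dr',$$
and likewise for sums over single points.
- *Chernoff's bound.* If $Y=\sum_{r\in\Pi}g(r)$ with $0\le g\le t$, then for $0<\delta<1$,
$$\Pr[Y\le(1-\delta)\mathbb EY]\le e^{-\delta^2\mathbb EY/(2t)}.$$

Extend $\Pi$ to $(0,\infty)$ by dummy types $r>n$ that have value $0$ and send nothing. Given the set of types, let $u_r$ be the equilibrium utility of type $r$. Let $x_r$ be the probability that she has a confirmed message, and $x_{rr'}$ the probability that both $r$ and $r'$ do. Let $\bar u(r)$, $\bar x(r)$ and $\bar p(r)$ be her interim utility, confirmation probability and payment. Admissibility gives $u_r\ge0$ and $U\le\mathrm{OPT}$.

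Suppose a real type $r$ sends her own messages and also, independently, those of a type $r'$ with $V(r')\le V(r)$. The protocol behaves as it does on $\Pi+r+r'$. Her utility is
$$u_r+u_{r'}+(V(r)-V(r'))x_{r'}-V(r)x_{rr'}.$$
The equilibrium condition therefore gives
$$\bar u(r)\ge\mathbb E\big[(u_r+u_{r'}-V(r)x_{rr'})(\Pi+r+r')\big].\tag{1}$$

### A.1 Proof of Theorem 1

Let $\omega=\mathbb E[\mathrm{OPT}]$, $\bar N=\mathbb EN$, $\bar S=\mathbb ES$ and $w=V(k)$. A Poisson variable $X$ of mean $k$ has $\mathbb E\min\{k,X\}\ge k-\sqrt k/2\ge k/2$. Also $\mathrm{OPT}\le kw+S(w)$. Hence
$$kw\le2\omega,\qquad \omega\le kw+\bar S(w).\tag{2}$$

The function $\bar S$ is continuous, tends to $0$, and has $\bar S(0)\ge\omega>0$. Choose $p_0$ with $\bar S(p_0)=\omega$, and set
$$J=\bar N(p_0),\qquad \bar B=\sup_{p\ge p_0}\frac{k\bar S(p)}{\max\{k,\bar N(p)\}}.$$
Steps 1–3 show $\mathbb EU=O(\bar B)$, and Step 4 shows $\bar B\le288\,\mathbb EB$. If $J\le4k$, then $\mathbb EU\le\omega\le4\bar B$. So in Steps 1–3 assume $J>4k$, in which case $k\omega/J\le\bar B$.

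**Step 1: adjacent bands.** Fix $\lambda\ge k$, and let $H=(\lambda,2\lambda]$ and $L=(2\lambda,4\lambda]$. Let $n_H,n_L$ be the numbers of types in these bands, and $U_H,U_L$ their total utilities. We claim that, for an absolute constant $C_1$,
$$\mathbb EU_L\le\tfrac18\mathbb EU_H+C_1k\omega/\lambda.\tag{3}$$
This is trivial if $2\lambda\ge n$. Otherwise every type in $H$ is real. Integrate (1) over $r\in H$ and $r'\in L$. At most $k^2$ pairs are confirmed together, so Mecke's formula gives
$$2\lambda\,\mathbb EU_H\ge\mathbb E[n_LU_H]+\mathbb E[n_HU_L]-k^2w.\tag{4}$$

Let $X\in\{n_H,n_L\}$ and $Y\in\{U_H,U_L\}$. The event $\mathcal E=\{X<\frac{16}{17}\mathbb EX\}$ has probability at most $e^{-\lambda/578}\le578/\lambda$. Moreover,
$$0\le Y\le\mathrm{OPT}\le\mathrm{OPT}(\Pi\cap(0,\lambda])+kw .$$
The right side is independent of $\mathcal E$ and has mean at most $3\omega$ by (2). Thus
$$\mathbb E[XY]\ge\tfrac{16}{17}\,\mathbb EX\,\big(\mathbb EY-1734\,\omega/\lambda\big).$$
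Substitute this into (4), use $k^2w\le2k\omega$, and divide by $\lambda$. We obtain $\frac{16}{17}\mathbb EU_L\le\frac2{17}\mathbb EU_H+O(k\omega/\lambda)$, which is (3).

**Step 2: low types.** Let $Z=\int_{J/2}^\infty\bar u(r)\,dr$. Summing (3) over $\lambda=2^iJ/4$ for $i\ge0$ gives
$$Z\le\tfrac18\mathbb EU+8C_1\bar B.\tag{5}$$

**Step 3: high types.** Let $\phi(z)=\sup_{r\le n}\{z\bar x(r)-\bar p(r)\}$. This function is convex with slopes in $[0,1]$. By equilibrium, $\phi(V(r))=\bar u(r)$, and $\bar x(r)$ is a subgradient at $V(r)$. For $z>p_0$ we can therefore write
$$\phi(z)=\phi(p_0)+\int(z-p)^+\,\nu(dp).$$
Here $\nu$ is a measure on $[p_0,\infty)$ of mass at most $1$, and $\nu([p_0,z))$ is the left derivative of $\phi$ at $z$.

It follows that $\int\bar N\,d\nu\le\int_0^J\bar x(r)\,dr\le k$. Hence
$$\int\bar S\,d\nu\le\frac{\bar B}k\int\max\{k,\bar N\}\,d\nu\le2\bar B.$$
Every type in $(J/2,J)$ has utility at least $\phi(p_0)$, so $J\phi(p_0)\le2Z$. Therefore
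$$\mathbb EU=J\phi(p_0)+\int\bar S\,d\nu+\int_J^\infty\bar u(r)\,dr\le3Z+2\bar B .$$
With (5), and since $\mathbb EU$ is finite, this gives $\mathbb EU=O(\bar B)$.

**Step 4: from $\bar B$ to $B$.** Fix $p\ge p_0$ and let $p'=\max\{p,w\}$, so that $\bar N(p')\le k$. On every profile, $\mathrm{OPT}\ge kS(p')/\max\{k,N(p')\}$. Thus
$$B\ge\Big(\frac{k}{\max\{k,N(p')\}}\Big)^2S(p').$$
Markov's inequality gives $\Pr[N(p')+1\le3k]\ge\frac12$. By Mecke's formula, $\mathbb EB\ge\bar S(p')/18$. If $\bar S(p')\ge\bar S(p)/2$, this yields $\mathbb EB\ge\bar S(p)/36$, which suffices.

Otherwise $p<w$ and $\bar N(p)\ge k$. By (2) and $\bar S(p)\le\omega$, we also have $kw\ge\bar S(p)/2$. The sum $Y=S(p)-S(w)$ has terms in $[0,w-p]$. Its mean is at least $k(w-p)$ and at least $\bar S(p)/2$. Consider three events:

- $Y\ge\mathbb EY/4$;
- at least $k/4$ types lie in $(0,k]$;
- $N(p)\le6\bar N(p)$.

Each of the first two fails with probability at most $e^{-9k/32}<1/3$. The third fails with probability at most $1/6$. When all three hold, $\min\{S(p),\mathrm{OPT}\}\ge\bar S(p)/8$. Hence $\mathbb EB\ge k\bar S(p)/(288\bar N(p))$. ∎

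### A.2 Proof of Theorem 2

Let $X$ be the number of real users. Integrating (1) over $(0,n]^2$ gives
$$n\,\mathbb EU\ge2\,\mathbb E[(X-1)U]-k(k-1).$$
We have $(X-1)U\ge0$, $U\le k$, and $\Pr[X<n-n^{2/3}]\le e^{-n^{1/3}/2}$. So for large $n$,
$$\mathbb E[(X-1)U]\ge(n-n^{2/3}-1)\big(\mathbb EU-ke^{-n^{1/3}/2}\big).$$
Hence $(n-2n^{2/3}-2)\,\mathbb EU\le k(k-1)+2nke^{-n^{1/3}/2}$, which proves the theorem. ∎

### A.3 Proof of Theorem 3

**Sybil-proofness.** Let $\delta_b(\lambda)$ be the length of $\{q\in[0,1]:bh_k'(q)>\lambda\}$. Allocating shares greedily by marginal value gives
$$W(\mathbf b)=\int_0^\infty\min\Big\{1,\sum_i\delta_{b_i}(\lambda)\Big\}\,d\lambda .$$
So $W$ is monotone and submodular in the set of bids. Also $W(\mathbf b)-W(\mathbf b_{-i})\le b_ih_k(q_i)$, so each fee lies in $[0,b_i]$.

Suppose a user submits $A$ against $\mathbf b$. Let $Q$ be her total share, and let $R$ be the contribution of $\mathbf b$ to $W(\mathbf b+A)$. By submodularity, her expected payment is at least
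$$\sum_{a\in A}a\,h_k(q_a)-\big(W(\mathbf b+A)-W(\mathbf b)\big)=W(\mathbf b)-R.$$
Her utility is therefore at most $vh_k(Q)+R-W(\mathbf b)\le W(\mathbf b+v)-W(\mathbf b)$. This is her truthful utility.

**Surplus.** A lone user is confirmed for free, so assume there are at least two users. At the optimum $\sum_iq_i=1$, with a positive multiplier $kc$. Users with $v_i\le c$ have $q_i=0$, and the others satisfy $v_i(1-q_i)^{k-1}=c$.

Let $g_i=\max_{q\in[0,1]}\{v_ih_k(q)-kcq\}$. By duality, $W(\mathbf v)=kc+\sum_jg_j$ and $W(\mathbf v_{-i})\le kc+\sum_{j\ne i}g_j$. Thus $U\ge\sum_ig_i$. Direct substitution gives
$$g_i=c\big[(1-q_i)^{-(k-1)}-1-(k-1)q_i\big]\ge c\binom k2q_i^2 .$$
Since $\sum_iq_i^2\ge1/n$, we get $kc\le2tU$.

Put $\beta_i=\ln^+(v_i/c)$, so that $\beta_i\ge(k-1)q_i$. Then $g_i\ge c(e^{\beta_i}-1-\beta_i)\ge c\beta_i^2/2$. Hence
$$v_i\le c+g_i+c\beta_i\le c+g_i+\sqrt{2cg_i}.$$
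Summing over the top $k$ users and applying Cauchy–Schwarz,
$$\mathrm{OPT}\le kc+U+\sqrt{2kcU}\le(2t+1+2\sqrt t)\,U.\qquad∎$$

### A.4 Proof of Corollary 1

The lower bounds follow from Theorem 3. For the upper bounds, take a mechanism that guarantees ratio $\alpha$. Run it on unit values with a Poisson number $X$ of users of mean $n-n^{2/3}$. As $n/k\to\infty$, we have $\Pr[k\le X\le n]\to1$, so $\mathbb EU\ge(1-o(1))\alpha k$. Theorem 2 now gives $\alpha\le(1+o(1))(k-1)/n$. When $n/k$ is bounded, $\alpha\le1$ suffices. ∎

## B Proofs for Results from Section 6

### B.1 Proof of Claim 1

Write $\theta=\theta(\mathbf b)$ and $f=f(\mathbf b)$. If $f<\theta$, then $f=c(\mathbf b^-)$, and $\mathbf b^-$ has at least $s-1\ge d/2$ bids of size at least $\theta$. So $\ln(\theta/f)\le2\kappa/d=1/16$. This gives $\theta\le2f$ and $q_{\mathbf b}\le\frac1{2d}+\frac1{2d}$.

For the sum, let $\mathbf b''=(b_3,b_4,\dots)$ and $i>s\ge2$. The profile $(\mathbf b_{-i})^-$ is $\mathbf b''$ with $b_i$ replaced by $b_2$, so its floor is at least $c(\mathbf b'')$. Also $\theta(\mathbf b_{-i})\ge b_i$. Thus
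$$\ln^+\frac{b_i}{f(\mathbf b_{-i})}\le\ln^+\frac{b_i}{c(\mathbf b'')}.$$
The logarithmic terms of the shares therefore sum to at most $8\kappa/d=1/4$. Adding (D2) finishes the proof. ∎

### B.2 Proof of Theorem 4

Fix the other bids $\mathbf b$ and the tie-breaking order, and write $\theta=\theta(\mathbf b)$ and $f=f(\mathbf b)$. A single bid $v$ receives a probability $x$ such that $z_{\mathbf b}(t)\le v$ for $t<x$ and $z_{\mathbf b}(t)\ge v$ for $t>x$. So its fee lies in $[0,v]$, and the truthful utility is
$$\max_{x\in[0,1]}\{vx-T_{\mathbf b}(x)\}=\int_0^vx_{\mathbf b}(z)\,dz.\tag{6}$$

Let the user submit a nonempty multiset $A$ instead, and let $X$ be the probability that one of these bids is confirmed. By (6), it suffices to show that her expected payment is at least $T_{\mathbf b}(X)$. If $\theta=0$, then $T_{\mathbf b}=0$ and we are done. Assume $\theta>0$.

**Price bounds.** By (D1), $x_{\mathbf b}(z)=0$ for $z\le f$. For $z>f$, the logarithmic term gives $1-x_{\mathbf b}(z)\le(f/z)^8$. Hence, for $0<t<1$,
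$$f\le z_{\mathbf b}(t)\le\min\{\theta,\ f(1-t)^{-1/8}\}.\tag{7}$$
Entry prices rise when bids are added. So each $a\in A$ with confirmation probability $x_a$ pays at least $fx_a$ in expectation. We also use
$$h(q)\ge dq/2\qquad\text{for }0\le q\le1/d.\tag{8}$$

If two bids of $A$ are in the auction lane, the user pays at least $2f\ge\theta\ge T_{\mathbf b}(1)$. So assume at most one is. Let the *main bid* $a_1$ be that bid if it exists, and otherwise a bid of $A$ with the largest share. Let $x_1$ be its confirmation probability, and put
$$A'=A-a_1,\qquad \sigma=D_{A'}(c(\mathbf b+A')),\qquad Q'=\sum_{a\in A'}q_a ,$$
where $q_a$ is the share of bid $a$.

**Gain from steering.** Suppose $x_{\mathbf b+A'}(z)\ge t$. If $ze^{\sigma/4}\ge\theta$, then $ze^{\sigma/4}\ge z_{\mathbf b}(t)$ by (7). Otherwise (D3) and $f(\mathbf b+A')\ge f$ give $x_{\mathbf b}(ze^{\sigma/4})\ge t$, with the same conclusion. Thus $z_{\mathbf b+A'}\ge e^{-\sigma/4}z_{\mathbf b}$. Since $T_{\mathbf b}(x_1)\le\theta x_1\le2fx_1$, the main bid pays
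$$T_{\mathbf b+A'}(x_1)\ge(1-\sigma/4)\,T_{\mathbf b}(x_1)\ge T_{\mathbf b}(x_1)-f\sigma x_1/2.\tag{9}$$

**Shares of the extra bids.** Let $a\in A'$. Removing the highest bid from $\mathbf b+A-a$ lowers $D$ at least as much as removing $a_1$ does. So $f(\mathbf b+A-a)\le c(\mathbf b+A')$. Summing the logarithmic terms gives
$$Q'\ge8\sigma/d.\tag{10}$$

**Case 1: $a_1$ is in the auction lane.** Here $X=x_1=1$. By (8) and (10), the extra bids pay at least $fdQ'/2\ge4f\sigma$. With (9), the total is at least $T_{\mathbf b}(1)$.

**Case 2: all of $A$ is in the lottery lane.** Let $q_1$ be the main bid's share, so $x_1=h(q_1)$ and $X=h(q_1+Q')$. If $q_1=0$, then $X=0$ and we are done. Otherwise put $\rho=h(q_1)/q_1$. Each extra bid has share at most $q_1$, so by concavity the extra bids together pay at least $f\rho Q'$.

By the AM–GM inequality,
$$\rho=\sum_{i=0}^{d-1}(1-q_1)^i\ge d(1-q_1)^{(d-1)/2}.$$
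Since $d\ge2$, we have $\frac{7d}8-1\ge\frac{d-1}2+\frac d8$. Substituting $t=h(q)$ in (7) gives
$$T_{\mathbf b}(X)-T_{\mathbf b}(x_1)\le fd\int_{q_1}^{q_1+Q'}(1-q)^{7d/8-1}\,dq\le f\rho Q'(1-q_1)^{d/8}.$$
Now $(1-q_1)^{d/8}=(1-x_1)^{1/8}\le1-x_1/8$. So the payment of the extra bids exceeds $T_{\mathbf b}(X)-T_{\mathbf b}(x_1)$ by at least
$$f\rho Q'x_1/8\ge f\sigma x_1/2,$$
using (8) and (10). Adding (9), the total payment is at least $T_{\mathbf b}(X)$. ∎

## C Proofs for Results from Section 7

### C.1 Proof of Claim 2

The rule is nondecreasing. It is at most $1/(2K)\le1/(2d)$ because $j_{\ell+1}>K$.

**(D1).** The first term vanishes for $z\le c(\mathbf b)$. So does the second, since an endorsed cell has $\min I\ge c(\mathbf b+a)\ge c(\mathbf b)$.

**(D2).** At most $K$ bids exceed the $K$-th highest of the other bids, so the first terms sum to at most $1/4$. For $i>s$ we have $b_i\le\theta(\mathbf b_{-i})$. So any pair endorsed by $\mathbf b_{-i}$ equals $\Phi(\mathbf b)=(I,\ell)$. Every bid that receives the second term exceeds $\min I$, and there are fewer than $j_{\ell+1}$ such bids. These terms also sum to at most $1/4$.

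**(D3).** The price in the first term rises when bids are added, so that term satisfies (D3). For the second, suppose $\mathbf b+A$ endorses $(I,\ell)$, $z>\pi(\mathbf b+A)$, and $ze^{\sigma/4}<\theta(\mathbf b)$. Then
$$ze^{\sigma/4}>\theta(\mathbf b)\,e^{(\sigma-\mu(\mathbf b+A))/4}.\tag{11}$$
If $\mathbf b$ did not endorse $(I,\ell)$, we would have $\mu(\mathbf b+A)\le\sigma$, and (11) would contradict $ze^{\sigma/4}<\theta(\mathbf b)$. So $\mathbf b$ endorses $(I,\ell)$.

Removing $A$ and then a set attaining $\mu(\mathbf b)$ destroys the endorsement. As $c(\mathbf b+A)\ge c(\mathbf b)$, this shows $\mu(\mathbf b+A)\le\sigma+\mu(\mathbf b)$. By (11) and $z>\min I$, we get $ze^{\sigma/4}>\pi(\mathbf b)$. So $y_{\mathbf b}(ze^{\sigma/4})$ contains the same second term. ∎

### C.2 Proof of Theorem 5

Claim 2 and Theorem 4 give Sybil-proofness for each $\xi,\zeta$, and hence in expectation.

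Fix $\mathbf v$. If there are at most $s$ users, all are confirmed for free and $U=\mathrm{OPT}\ge B$. So assume there are more. Write
$$c=c(\mathbf v),\qquad D=D_{\mathbf v},\qquad P=\max\{c,v_{K+1}\}.$$

**Step 1: high prices.** A user with $v_i>P$ has rank at most $K$. The price in her first discount term is then at most $P$. By (8), $x_{\mathbf v_{-i}}(z)\ge d/(8K)$ for $z>P$. So by (6),
$$U\ge\frac d{8K}S(P)=\Omega(S(P)).\tag{12}$$

Next, $S(c)\ge cD(c)=c\kappa$ and $k\le80\kappa$. Thus $\mathrm{OPT}\le S(c)+kc\le81S(c)$. Since $N$ is nonincreasing,
$$B\le81\sup_{p\ge c}\frac{kS(p)}{\max\{k,N(p)\}}.\tag{13}$$
If $P=c$, then (12) and (13) finish the proof. So assume $P=v_{K+1}>c$. Then $(K+1)\ln(P/c)\le\kappa$, and in particular $P\le2c$.

**Step 2: the widest gap.** Define
$$G=\max_{j>K}\ \ln\frac{\max\{v_j,c\}}{\max\{v_{2j},c\}}.$$
Because $c<v_{K+1}\le2c$, we have $0<G<1$. We claim that
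$$N(p)\ge2N(pe^G)\qquad\text{whenever } p\ge c\text{ and }pe^G<P.\tag{14}$$
Indeed, $j=N(pe^G)$ exceeds $K$, and $v_j>pe^G$. So $\max\{v_{2j},c\}>p\ge c$, which means $v_{2j}>p$.

For $c\le p<P$, iterating (14) gives
$$S(p)-S(P)\le P\int_p^PN(z)\frac{dz}z\le2PG\,N(p).$$
By (13), $B\le81\big(S(P)+2kPG\big)$. In view of (12), it remains to prove $U=\Omega(kPG)$.

Let $\tau$ be the power of two with $G/4<\tau\le G/2$. If $v_s>Pe^\tau$, then $S(P)\ge sP\tau$ and (12) suffices. So assume $v_s\le Pe^\tau$.

**Step 3: a good random choice.** List the endpoints of the cells of width $\tau$ as $p_g=p_0e^{-g\tau}$ for $g\in\mathbb Z$. Here $p_0$ is the smallest endpoint that is at least $v_s$. Let $p_m$ be the smallest endpoint that is at least $c$.

Let $j$ attain $G$. The interval $[\max\{v_{2j},c\},v_j)$ has logarithmic length $G\ge2\tau$. So it contains a cell $I^*$ of width $\tau$, and $j\le N<2j$ on $I^*$. Both endpoints of $I^*$ lie in $[c,v_s)$, so $m\ge2$.

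We have $p_2<v_se^{-\tau}\le P$. By (14) and $G<4\tau$,
$$N(p_g)\ge K\,2^{\lfloor(g-2)/4\rfloor}\ge100g\qquad(2\le g\le m).\tag{15}$$

Consider three events:

- **(E1)** No $j_\ell$ lies in $(j,2j]$.
- **(E2)** Both $\ln(p_m/c)$ and $\ln(c/p_{m+1})$ are at least $\tau/8$.
- **(E3)** $|N(p_g)-j_\ell|>33g$ for all $1\le g\le m$ and all $\ell$.

The points $j_\ell$ have intensity $dt/(t\ln16)$ on $(K/16,\infty)$. So (E1) fails with probability at most $1/4$. The shift $\zeta$ is uniform modulo $\tau$, so (E2) fails with probability $1/4$.

For (E3), condition on $\zeta$. The index $g=1$ fails with probability at most $66\cdot16/(K\ln16)\le381/K$. By (15), an index $g\ge2$ fails with probability at most $132g/(N(p_g)\ln16)\le48g/N(p_g)$. Since $\sum_{g\ge2}g\,2^{-\lfloor(g-2)/4\rfloor}=60$, the total is at most $3261/K<1/4$.

So all three events hold with probability at least $1/4$. Assume they do. By (E1) and $j>K\ge j_0$, the cell $I^*$ is flat for $\mathbf v$. Hence $\Phi(\mathbf v)=(I,\ell)$ is defined, and $I$ has width at least $\tau$.

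**Step 4: the margin is large.** Let $i>s$ and $\mathbf b=\mathbf v_{-i}$. Let $A\subseteq\mathbf b$ satisfy $D_A(c)\le4m\tau$. We show that $\mathbf b-A$ endorses $(I,\ell)$.

For $1\le g\le m$, by (E2), each bid of $A$ above $p_g$ contributes at least $(m-g+\frac18)\tau$ to $D_A(c)$. So the number of such bids is at most
$$\frac{4m}{m-g+1/8}\le32g.$$
By (15), $\mathbf b-A$ still has at least $N(p_m)/2\ge s$ bids. Thus $0<\theta(\mathbf b-A)\le v_s$.

Take any $a\in(0,\theta(\mathbf b-A)]$ and put $\mathbf b'=\mathbf b-A+a$. Then
$$|N_{\mathbf b'}(p_g)-N(p_g)|\le33g\qquad(1\le g\le m).$$
By (E3), these two counts lie on the same side of every $j_{\ell'}$. For $g\le0$, both counts are less than $s<j_0$.

The floor also stays between the same two endpoints. Since $a\le p_0$, (E2) and (15) give
$$D_{\mathbf b'}(p_m)\le D(p_m)+m\tau\le\kappa-N(p_m)\tau/8+m\tau<\kappa .$$
Since $\ln^+(v_i/c)\le(m+1)\tau$ and $N_{\mathbf b'}(p_m)\ge67m$, we also have
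$$D_{\mathbf b'}(p_{m+1})\ge D_{\mathbf b'}(c)+N_{\mathbf b'}(p_m)\frac\tau8\ge\kappa-(5m+1)\tau+\frac{67m\tau}8>\kappa .$$
So $c(\mathbf b')$, like $c$, lies strictly between $p_{m+1}$ and $p_m$.

Every cell of width at least $\tau$ has its endpoints among the $p_g$. Therefore $\mathbf b'$ and $\mathbf v$ have the same flat cells of width at least $\tau$, at the same levels. At least one such cell exists, so $\Phi(\mathbf b')=(I,\ell)$. This proves that $\mathbf b-A$ endorses $(I,\ell)$.

Taking $A=\emptyset$ shows that $\mathbf b$ endorses $(I,\ell)$. Since $c(\mathbf b)\le c$, we also get $\mu(\mathbf b)>4m\tau$. Hence
$$\theta(\mathbf b)e^{-\mu(\mathbf b)/4}\le p_0e^{-m\tau}=p_m\le\min I,$$
and so $\pi(\mathbf b)=\min I$.

**Step 5: surplus.** At least $j_\ell-s\ge j_\ell/2$ users of rank greater than $s$ have value above $\max I$. By Step 4, each is offered a share of at least $1/(64j_\ell)$ at every bid in $(\min I,\max I]$. By (6) and (8), each has utility at least
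$$\frac d{128j_\ell}(\max I-\min I)\ge\frac{dc\tau}{128j_\ell}.$$
So with probability at least $1/4$ over $\xi,\zeta$, the surplus is at least $dc\tau/256$. It is nonnegative otherwise. As $d\ge k/3$, $c\ge P/2$ and $\tau>G/4$, we conclude that $U=\Omega(kPG)$. ∎
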